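\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\G}{\mathbb G}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{\bf The Price of a Basis in Learning\\ Spectral Methods by Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can be pre-trained to output the principal components of a data matrix. We determine how reliable such a predictor can be. Suppose that a continuous network, of any depth, width and weights, outputs $k+p$ vectors for the $k$-dimensional principal subspace of $d$-dimensional data with spectral gap $\Delta$. On spiked data, we prove that a typical input lies within Frobenius distance $O\big(\Delta(p+1)/\sqrt{(k+p)(d-k)}\big)$ of an input with the same gap on which the whole output is orthogonal to a principal direction. We also bound the probability of being closer than this. A Transformer that computes a random sketch attains both bounds, up to a universal factor in the distance. We further determine, up to a factor $\log d$, the distance at which $r$ directions are lost, for every $r$. As a consequence, the best eigenspace loss of a $\Lambda$-Lipschitz predictor with $k\le d/2$ outputs is $\min\{k,\sqrt{kd}/(\Lambda\Delta)\}$, up to the same factor. The proofs rest on new waist inequalities for degeneracy loci in the Grassmannian.
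\end{abstract}

\section{Introduction}
Transformers can execute statistical algorithms on a dataset given as their input \cite{bai}. He, Cao, Chen, Wu, Fan and Liu \cite{he} brought this view to unsupervised learning. They construct a ReLU Transformer that imitates the Power Method and returns $k$ principal eigenvectors, and they bound the pre-training error through the Lipschitz property of the model. Their experiments also train the model to return a basis of the principal subspace under an eigenspace loss.

Their approximation theorem has an exceptional set: it covers only inputs whose eigenvectors correlate with some random auxiliary vectors. The authors regard these vectors as a technical device, and they leave the sharpness of their guarantees open. One might hope that a better network has no exceptional set. When the spectral gap is $\Delta$, the principal \emph{subspace} is an $O(1/\Delta)$-Lipschitz function of the data in every dimension.

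However, the network has to output \emph{vectors}, and it is classical that a basis cannot be chosen continuously. This shows that some input is bad, but it does not say whether bad inputs come anywhere near the data. This work shows that they do, and finds out how near.

\paragraph{Contributions.} Our results are the following.
\begin{enumerate}
\item For every continuous predictor with $m\ge k$ output vectors, we bound from below the probability that an input is within distance $t$ of one on which a principal direction is missed. The bound is attained by Transformers, up to a universal factor in $t$, for all $k$, $m$, $d$ and $\Delta$ (Theorem \ref{thm:one}).
\item We find the distance at which $r$ directions are missed, up to a factor $\log d$ (Theorem \ref{thm:many}). We deduce the trade-off between the Lipschitz constant and the eigenspace loss (Theorem \ref{thm:loss}), and an error floor for pre-training that no number of heads or instances removes.
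\item For a single eigenvector we find the optimal trade-off for every spectrum (Theorem \ref{thm:vec}). It is attained by orienting the eigenvector along a random vector, as in \cite{he}.
\end{enumerate}

\subsection{Related Works}
\paragraph{Transformers for Spectral Methods.}
Work after \cite{he} gives constructions for Gaussian mixtures \cite{he2,chen} and studies how attention learns a principal component \cite{maulen,wu}. Wu, Zhang and Cao \cite{wu} also prove a negative result, for a particular trained linear attention layer without normalization. Our lower bounds do not depend on the architecture or the training procedure.

\paragraph{Topological Obstructions.}
The existence of a bad input is an instance of the Thom--Porteous formula \cite{porteous}. Qualitative obstructions of this kind are known for rotation estimation \cite{zhou}, canonicalization \cite{dym} and Wannier functions \cite{brouder}. Adversarial examples are usually derived from concentration of measure \cite{mahlou}. That argument needs an error set of non-negligible measure, and on the Grassmannian it works at the scale $d^{-1/2}$. Our error sets can have measure zero, and for $m=k\le d/2$ we find them at the smaller distance $(kd)^{-1/2}$.

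\paragraph{Waist Inequalities and Sketching.}
The closest mathematical result is Gromov's waist theorem \cite{gromov}. For $k=1$, the lower bound in Theorem \ref{thm:one} follows from its version for odd maps \cite[Theorem 4.1]{ak}, and we claim no novelty in that case. We know of no earlier bound of the right order for general $k$. Our proofs start from the Borsuk--Ulam--Crofton idea of intersecting with a random test family \cite{ahk}, and they average derivatives as in the Maurey--Pisier argument \cite{pisier}. The upper bounds use the randomized range finder \cite{hmt}, together with singular value estimates of a known type \cite{szarek,sst,rv}.

\paragraph{Notations}
We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Distances and Lipschitz constants refer to $\|\cdot\|_F$ unless stated otherwise. A frame is a matrix with orthonormal columns. The orthogonal projector onto $S$ is $P_S$, and $\G$ is the set of orthogonal projectors of rank $k$ in $\R^d$. The letters $c,C$ denote positive universal constants that may change between occurrences.

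\paragraph{Organizations}
Section \ref{sec:sub} treats principal subspaces, Section \ref{sec:vec} treats single eigenvectors, and Section \ref{sec:disc} lists limitations. All proofs are in the supplementary material.

\section{Learning Principal Subspaces}\label{sec:sub}
We describe the model, the learning problem and the algorithm that will be optimal, and then state the results. Throughout this section, $1\le k\le m<d\le N$, and
\[
p=m-k,\qquad q=p+1,\qquad r_*=\min\{k,d-m\},\qquad
\omega_r=\frac{\sqrt r\,(p+r)}{\sqrt{m(d-k)}}\quad(1\le r\le r_*).
\]

\subsection{The Transformers}
\begin{definition}[Transformer \cite{he}]
A layer acts on $H\in\R^{D\times N}$ by the map
\[
H\mapsto H+\frac1N\sum_{j=1}^M V_jH\,\sigma\big((Q_jH)^\top K_jH\big),
\quad\text{followed by}\quad H\mapsto H+W_2\sigma(W_1H),
\]
where $\sigma$ is the ReLU. The input stacks the data $X\in\R^{d\times N}$ on an auxiliary matrix $P$ that does not depend on $X$. After $L$ layers the model outputs $\tilde W_0H\tilde W_1$, whose entries are arranged as a $d\times m$ matrix $F(X)$.
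\end{definition}
Let $\Theta(L,B)$ be the set of such models in which every weight matrix has operator norm at most $B$, and $\sum_j\|V_j\|_2\le B$ in each layer. The number of heads and the internal dimensions are unrestricted. This set contains the norm ball used for pre-training in \cite{he}.

\subsection{The Learning Problem}
\begin{assumption}[Inputs]
For some $\Delta\in(0,1]$, the data distribution $\D$ is supported on
\[
\X=\{X\in\R^{d\times N}: s_1(X)\le2,\ s_k(X)-s_{k+1}(X)\ge\Delta\}.
\]
\end{assumption}
Let $\Pi_X\in\G$ project onto the top $k$ left singular vectors of $X$. A \emph{predictor} is a map $F:\X\to\R^{d\times m}$, and its loss is
\[
\ell(F,X)=\|F(X)F(X)^\top-\Pi_X\|_F^2 .
\]
For $m=k$ this is twice the eigenspace loss of \cite{he}. It accepts every orthonormal basis, so no convention for the labels is involved.

\begin{definition}[Missed Directions]
The predictor $F$ \emph{misses $r$ directions} at $X$ if $\rank(\Pi_XF(X))\le k-r$. Equivalently, some $r$-dimensional subspace of the principal subspace is orthogonal to every output vector. We write $\rho_r(F,X)$ for the distance from $X$ to the set of $X'\in\X$ at which $F$ misses $r$ directions.
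\end{definition}
At such an input the loss is at least $r$. Rescaling the outputs or taking linear combinations of them does not repair it.

Our hard distribution $\D_*$ is the law of the spiked matrix
\[
X(\Pi)=\big[\,I_d+\Delta\Pi,\ \ 0_{d\times(N-d)}\big],\qquad \Pi\text{ uniform on }\G .
\]

\subsection{The Clipped Sketch}
Given a frame $E\in\R^{d\times m}$ and a level $a>0$, the predictor $F_{E,a}$ computes $\Pi_XE$ and replaces each of its singular values $\tau$ by $\min\{\tau/a,1\}$. The columns of $E$ play the role of the auxiliary vectors of \cite{he}.

\begin{lemma}\label{lem:sketch}
The map $F_{E,a}$ is $\sqrt2/(a\Delta)$-Lipschitz on $\X$. It is a uniform limit on $\X$ of one-layer Transformers with $2d$ heads.
\end{lemma}

\subsection{Theoretical Results}
\begin{theorem}[Missing One Direction]\label{thm:one}\leavevmode
\begin{enumerate}
\item[(a)] Let $F$ be any continuous predictor and $X\sim\D_*$. Then $\E\rho_1(F,X)\le78\,\Delta\omega_1$, and for all $t>0$,
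\[
\Pp\big(\rho_1(F,X)\le t\big)\ge\min\Big\{\frac12,\Big(\frac{t}{221\,\Delta\omega_1}\Big)^{q}\Big\}.
\]
\item[(b)] For every distribution $\D$ on $\X$ and all $t,\epsilon>0$, some Transformer $F$ satisfies
\[
\Pp_{X\sim\D}\big(\ell(F,X')\ge\epsilon\text{ for some }X'\in\X\text{ with }\|X'-X\|_F\le t\big)\le\Big(\frac{Ct}{\Delta\omega_1}\Big)^{q}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $m=k\le d/2$. A perturbation of size $O(\Delta/\sqrt{kd})$ moves the principal subspace by only $O(1/\sqrt{kd})$, yet it makes the network lose a direction completely. With $m=2k<d$ outputs, the optimal radius grows by a factor of order $k$. Part (a) uses only continuity, so it also covers Softmax attention and layer normalization with a positive stabilizing constant.
\end{remark}

\begin{theorem}[Missing Many Directions]\label{thm:many}
Let $1\le r\le r_*$.
\begin{enumerate}
\item[(a)] For any continuous predictor $F$ and $X\sim\D_*$, with probability at least $1-d^{-2}$,
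\[
\rho_r(F,X)\le C\Delta\,\omega_r\log d .
\]
\item[(b)] Let $X\in\X$, let $a\le1$, and let $E$ be a uniformly random frame. With probability at least $0.9$, every predictor $F$ within uniform distance $c\,\omega_1$ of $F_{E,a}$ has $\rho_r(F,X)\ge c\Delta\,\omega_r$.
\end{enumerate}
\end{theorem}
By Lemma \ref{lem:sketch}, the predictors in (b) include Transformers. For $r=m=k\le d/2$, part (a) says that a perturbation of size $O(\Delta k\log d/\sqrt d)$ makes the output orthogonal to the entire principal subspace.

\begin{remark}[Gaussian Data]
Repeated singular values are not needed. Let $X=(I+3\Pi)G/3$, where $\Pi$ is uniform on $\G$, the independent matrix $G$ has i.i.d.\ $\mathcal N(0,1/N)$ entries, and $N\ge16d$. This is a spiked covariance model. With probability at least $1-2e^{-N/32}$, all singular values of $G$ lie in $[1/2,3/2]$. Given any such $G$, parts (a) of both theorems hold with $\Delta=1/6$ and other universal constants. Section \ref{sec:red} gives the reduction.
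\end{remark}

For Lipschitz predictors, nearby bad inputs force errors on unperturbed data. Define
\[
\mathcal R(\Lambda)=\sup_{\D}\ \inf_{F\ \Lambda\text{-Lipschitz}}\ \E_{X\sim\D}\,\ell(F,X),
\qquad \xi=\frac{\sqrt{m(d-k)}}{\Lambda\Delta}.
\]

\begin{theorem}[Optimal Eigenspace Loss]\label{thm:loss}
Let $\Lambda\Delta\ge2$. Then
\[
\big(c\min\{1,\xi/q\}\big)^q\le\mathcal R(\Lambda)\le C\min\{r_*,\xi\}.
\]
Moreover,
\[
\mathcal R(\Lambda)\le(C\xi/q)^q\ \text{ if }\xi\le cq,
\qquad
\mathcal R(\Lambda)\ge c\min\Big\{r_*,\frac{\xi}{\log d}\Big\}\ \text{ if }\xi\ge Cq\log d .
\]
The lower bounds hold for $\D_*$, and the upper bounds are attained by the clipped sketch.
\end{theorem}

\begin{remark}
For $m=k\le d/2$ the theorem gives
\[
c\min\Big\{k,\frac{\sqrt{kd}}{\Lambda\Delta\log d}\Big\}\le\mathcal R(\Lambda)\le C\min\Big\{k,\frac{\sqrt{kd}}{\Lambda\Delta}\Big\},
\]
and the logarithm can be dropped when $\Lambda\Delta\ge\sqrt{kd}$. By contrast, the projector $\Pi_X$ is computed exactly by a $\sqrt2/\Delta$-Lipschitz map. The whole loss is therefore the price of choosing a basis. Each extra output vector raises the exponent of $1/\Lambda$ by one.
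\end{remark}

\begin{corollary}[An Error Floor for Pre-training]\label{cor:erm}
Let $B,b\ge1$, and suppose that the input satisfies $\|H\|_F\le b\sqrt N$ for all $X\in\X$. Then the risk under $\D_*$ of every model in $\Theta(L,B)$ obeys the lower bounds of Theorem \ref{thm:loss} with $\Lambda=\max\{2/\Delta,(3B^3b)^{3^L}\}$. In particular this holds for the empirical risk minimizer, for any number of heads and pre-training instances.
\end{corollary}

\section{Learning a Single Eigenvector}\label{sec:vec}
The theory in \cite{he} concerns individual eigenvectors of matrices with distinct leading eigenvalues. For one eigenvector we can treat each spectrum separately.

\subsection{Problem Setup}
Let $2\le d\le N$. Fix $S=\mathrm{diag}(s_1,\dots,s_d)\succeq0$ and an index $i$ with $s_j\ne s_i$ for all $j\neq i$. Let $X=V[S,0]U^\top$, where $V\in O(d)$ and $U\in O(N)$ are independent and uniform, and let $v_j$ be the columns of $V$. Every distribution invariant under orthogonal maps on both sides is a mixture of such laws over $S$. This includes the synthetic PCA data of \cite{he} when $N\ge d$. Put
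\[
\kappa=\Big(\sum_{j\ne i}(s_i-s_j)^{-2}\Big)^{1/2}.
\]

\subsection{Theoretical Results}
\begin{theorem}\label{thm:vec}
For every $\Lambda>0$, with the infimum taken over $\Lambda$-Lipschitz maps $F:\R^{d\times N}\to\R^d$,
\[
c\min\{1,\kappa/\Lambda\}\le\inf_F\ \E\min_{\pm}\|F(X)\pm v_i\|_2\le C\min\{1,\kappa/\Lambda\}.
\]
\end{theorem}
\begin{remark}
The sensitivity of the line spanned by $v_i$ is governed by the largest inverse gap. Choosing a sign replaces this maximum by the Euclidean norm of all inverse gaps. The optimal predictor orients $v_i$ along a random vector and gives up when the two are nearly orthogonal. Thus an exceptional set like the one in \cite{he} is unavoidable.
\end{remark}

\section{Discussions}\label{sec:disc}
Our results have the following limitations. \textbf{(1)} We do not know whether the factor $\log d$ in Theorem \ref{thm:many} is needed. \textbf{(2)} The Transformers that attain Theorems \ref{thm:one} and \ref{thm:many} come from universal approximation, and we do not bound their hidden dimension. \textbf{(3)} Theorems \ref{thm:loss} and \ref{thm:vec} are optimality statements for Lipschitz maps. We do not claim that Corollary \ref{cor:erm} is tight within $\Theta(L,B)$.

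Two directions seem worthwhile: \textbf{(1)} extending Theorem \ref{thm:loss} to every spectrum, in the manner of Theorem \ref{thm:vec}; \textbf{(2)} testing whether a few extra output vectors improve trained models as the theory suggests.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Additional Theoretical Background}
Besides the theorems of Rademacher and Kirszbraun and standard singular value inequalities, we use the following facts.
\begin{enumerate}
\item[(F1)] Let $z$ be uniform on $\Sp^{n-1}$ and let $W$ be a subspace of dimension $a$. The Beta distribution gives $\E\|P_Wz\|_2^{2j}=\prod_{i=0}^{j-1}\frac{a+2i}{n+2i}$. For $a<n$, we have $\Pp(\|P_Wz\|_2\le x)\le(x\sqrt{en/a})^a$ \cite[Lemma 2.2]{dg}.
\item[(F2)] If $g$ is $\lambda$-Lipschitz on $SO(n)$ and $n\ge3$, then $\Pp(g\ge\E g+x)\le e^{-cnx^2/\lambda^2}$ \cite[Theorem 5.17]{meckes}.
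\item[(F3)] $\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|_F\le\sqrt2\,\|X-X'\|_F$ \cite{ay}.
\item[(F4)] Consider a real vector bundle of rank $n$ over a closed $n$-manifold. If some smooth section has exactly one zero, and this zero is transverse, then every continuous section has a zero. This is the invariance of the mod $2$ intersection number \cite[Chapter 5]{hirsch}.
\item[(F5)] ReLU networks with one hidden layer and biases are dense in the continuous functions on a compact subset of Euclidean space \cite{leshno}.
\end{enumerate}

\section{Proofs}
\subsection{Reduction to the Grassmannian}\label{sec:red}
For a continuous map $\Phi:\G\to\R^{d\times m}$, define the closed set
\[
\Z_r=\{\Pi\in\G:\rank(\Pi\Phi(\Pi))\le k-r\}.
\]
Given a predictor $F$, take $\Phi(\Pi)=F(X(\Pi))$. Since $\Pi_{X(\Pi)}=\Pi$, we have
\begin{equation}\label{eq:red}
\rho_r(F,X(\Pi))\le\Delta\dist(\Pi,\Z_r).
\end{equation}
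We will bound $\dist(\Pi,\Z_r)$ for every continuous $\Phi$.

The Gaussian model reduces to the same problem. Fix $G$ with singular values in $[1/2,3/2]$ and let $X=(I+3\Pi)G/3$. A unit vector $y$ has $\|X^\top y\|_2\ge2/3$ if $\Pi y=y$, and $\|X^\top y\|_2\le1/2$ if $\Pi y=0$. Hence $X\in\X$ with $\Delta=1/6$, and $\Pi$ is injective on $\range\Pi_X$. The map $\Phi(\Pi)=\Pi_XF(X)$ is continuous and has $\rank(\Pi\Phi)=\rank(\Pi_XF)$. So \eqref{eq:red} holds with the factor $3/2$ in place of $\Delta$.

The next lemma is the only topological input. It is a special case of the Thom--Porteous formula, and we include a direct proof.

\begin{lemma}\label{lem:hit}
Let $r\le r_*$, and let $E_0\perp E_1$ be subspaces of $\R^d$ of dimensions $k-r$ and $p+2r$. Then some $r$-dimensional subspace $S\subset E_1$ has $P_{E_0\oplus S}\in\Z_r$.
\end{lemma}
\begin{proof}
The pairs $(S,K)$ of $r$-dimensional subspaces with $S\subset E_1$ and $K\subset E_0\oplus S$ form a closed manifold of dimension $r(p+r)+r(k-r)=rm$. The bundle with fibre $\mathrm{Hom}(K,\R^m)$ has rank $rm$. We need a zero of its section $\Phi(P_{E_0\oplus S})^\top|_K$.

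Fix an $r$-dimensional $S_0\subset E_1$. Its orthogonal complement in $E_0\oplus E_1$ has dimension $m$; let $E$ be a frame spanning it. The section $E^\top|_K$ vanishes only when $K=S_0$, which forces $S=S_0$. Near this point, $K$ is the graph of an arbitrary small linear map $A:S_0\to\range E$, and $S$ is the projection of $K$ to $E_1$. In the chart $A$ the section is $A\mapsto E^\top A$, a linear isomorphism. Now apply (F4).
\end{proof}

\subsection{Proof of Lemma \ref{lem:sketch}}
Let $X,X'\in\X$ have projectors $\Pi,\Pi'$, and put $Y=(XX^\top)^{1/2}$ and $Y'=(X'X'^\top)^{1/2}$. In an eigenbasis of $Y$,
\[
\langle Y,\Pi-\Pi'\rangle=\sum_{j\le k}s_j(1-\Pi'_{jj})-\sum_{j>k}s_j\Pi'_{jj}
\ge\Delta\big(k-\langle\Pi,\Pi'\rangle\big)=\frac\Delta2\|\Pi-\Pi'\|_F^2 .
\]
Add the same inequality with $X$ and $X'$ exchanged. By Cauchy--Schwarz and (F3),
\begin{equation}\label{eq:dk}
\|\Pi_X-\Pi_{X'}\|_F\le\sqrt2\,\|X-X'\|_F/\Delta .
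\end{equation}
The matrix $aF_{E,a}(X)$ is the nearest point to $\Pi_XE$ in the convex set $\{\|\cdot\|_2\le a\}$. Nearest-point maps onto convex sets are $1$-Lipschitz, which gives the first claim.

For the second claim, let $P$ consist of a row of ones and $d^2+dm$ zero rows. For each $i\le d$ use two heads. They give the data column $x_j$ the scores $\pm X_{ij}$ and the values $\pm x_j$, placed in the $i$-th block of $d$ zero rows. Since $\sigma(u)-\sigma(-u)=u$, the attention step writes $XX^\top/N$ into every token. The sketch is a continuous function of this matrix on a compact set. By (F5), the feed-forward step can approximate it uniformly in the remaining $dm$ rows, with biases taken from the row of ones. The output matrices read these rows of the first token.\qed

\subsection{Singular Values of the Sketch}
Let $V$ be a frame spanning $\range\Pi_X$, and let $\tau_1(X)\le\dots\le\tau_k(X)$ be the singular values of $V^\top E$. By the definition of the sketch,
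\begin{equation}\label{eq:count}
\ell(F_{E,a},X)\le\#\{j:\tau_j(X)<a\}.
\end{equation}
By \eqref{eq:dk} and Mirsky's inequality, the vector $(\tau_j(X))_j$ is a $\sqrt2/\Delta$-Lipschitz function of $X$. Also $\tau_j=1$ for $j>r_*$, because $\range V\cap\range E$ has dimension at least $k+m-d$.

\begin{lemma}\label{lem:small}
For fixed $X$, a uniformly random frame $E$, and $j\le r_*$,
\[
\Pp(\tau_j\le x)\le\Big(\frac{Cx\sqrt{m(d-k)}}{p+j}\Big)^{p+j}.
\]
\end{lemma}
\begin{proof}
We adapt an argument of \cite{sst}. We may fix $E$ and let $V$ be uniform. Then $M=V^\top E$ has rank $k$ almost surely.

First let $j=1$. Let $u$ be an independent uniform vector on $\Sp^{k-1}$. By (F1), the variable $Y=u_1^{2q}$ satisfies
\[
\E Y\ge\frac{q!}{(2m)^q}\ge\Big(\frac q{2em}\Big)^q,\qquad
\frac{\E Y^2}{(\E Y)^2}\le\frac{(4q)^q}{q!}\le(4e)^q .
\]
The Paley--Zygmund inequality gives $\Pp(|u_1|\ge\beta)\ge(16e)^{-q}$ for $\beta=\sqrt{q/(4em)}$.

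If $y$ is the left singular vector for $\tau_1$, then $u^\top(MM^\top)^{-1}u\ge\langle u,y\rangle^2/\tau_1^2$. By rotation invariance, $(u^\top(MM^\top)^{-1}u)^{-1/2}$ has the law of the distance $\delta$ from the first row of $M$ to the span of the other rows. Hence
\[
\Pp(\tau_1\le x)\le(16e)^q\,\Pp(\delta\le x/\beta).
\]
Condition on the columns $v_2,\dots,v_k$ of $V$. Choose a $q$-dimensional subspace $W\subset\range E$ orthogonal to them. Then $\delta\ge\|P_Wv_1\|_2$, and $v_1$ is uniform on the unit sphere of a space of dimension $d-k+1$ that contains $W$. So (F1) gives
$\Pp(\delta\le x/\beta)\le\big(x\beta^{-1}\sqrt{2e(d-k)/q}\big)^q$, which proves the case $j=1$.

For general $j$, the value $\tau_j$ is at least the least singular value of the first $k-j+1$ rows of $M$. Apply the case just proved with $k-j+1$ in place of $k$, and use $d-k+j-1\le2(d-k)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
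The proof of (a) has three steps. We prove a Morrey inequality on $\Sp^q$ with a constant independent of $q$. We show that Lipschitz functions on $\G$ vary slowly along a random $q$-sphere. We then use the fact that every such sphere meets $\Z_1$.

\begin{center}\textbf{1. A Morrey Inequality.}\end{center}
Give $\Sp^q$ its uniform probability measure. Let $g$ be Lipschitz, and let $\mathcal C$ be the cap with centre $z_0$ and angular radius $\theta\in(0,\pi]$. We claim that
\begin{equation}\label{eq:morrey}
\big|g(z_0)-\mathrm{avg}_{\mathcal C}\,g\big|\le11\sqrt\theta\,\|\nabla g\|_{L^{2q}},
\qquad \Pp(\mathcal C)\ge(\theta/\pi)^q .
\end{equation}
In polar coordinates around $z_0$, the radius has density $\sin^{q-1}(s)/I$ on $[0,\pi]$, where $I\le\pi$. The second claim follows from $\sin(\lambda s)\ge\lambda\sin s$ with $\lambda=\theta/\pi$.

For the first claim, put $\alpha=\frac{q-1}{2q-1}<\frac12$. On each ray from $z_0$, H\"older's inequality gives
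\[
\int_0^\theta|\nabla g|\,ds\le\Big(\int_0^\pi|\nabla g|^{2q}\sin^{q-1}s\,ds\Big)^{\frac1{2q}}\Big(\int_0^\theta\sin^{-\alpha}s\,ds\Big)^{1-\frac1{2q}}.
\]
By symmetry and $\sin s\ge2s/\pi$ on $[0,\pi/2]$, the last integral is at most $6\theta^{1-\alpha}$. The last factor is therefore at most $6\sqrt\theta$. By Jensen's inequality, the average of the first factor over rays is at most $\sqrt\pi\,\|\nabla g\|_{L^{2q}}$. This proves \eqref{eq:morrey}.

\begin{center}\textbf{2. Gradients along a Random Sphere.}\end{center}
Fix $E_0,E_1$ as in Lemma \ref{lem:hit} with $r=1$, so that the unit sphere of $E_1$ is $\Sp^q$. For $R$ uniform on $O(d)$ and $z\in\Sp^q$, put $\Pi_z=R(P_{E_0}+zz^\top)R^\top$. For a Lipschitz function $h$ on $\G$, put $g_R(z)=h(\Pi_z)$. We claim that
\begin{equation}\label{eq:grad}
\E_R\|\nabla g_R\|_{L^{2q}}\le4\omega_1\big(\E_\Pi\|\nabla h(\Pi)\|_F^{2q}\big)^{1/2q}.
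\end{equation}

Fix $z$. The projector $\Pi_z$ is uniform, so $h$ is almost surely differentiable there. Its gradient has the form $\Gamma+\Gamma^\top$ with $\Gamma=(I-\Pi_z)\Gamma\Pi_z$. Put $u=Rz$ and $W=R(E_1\cap z^\perp)$. The chain rule gives $|\nabla g_R(z)|=2\|P_W\Gamma u\|_2$.

Given $\Pi_z$, the vector $u$ is uniform on the unit sphere of its range, and $W$ is an independent uniform $q$-dimensional subspace of its kernel. In a singular basis of $\Gamma$ we have $\|\Gamma u\|_2^2=\sum_is_i(\Gamma)^2u_i^2$. So Jensen's inequality and (F1) give
\[
\E\big[\|P_W\Gamma u\|_2^{2q}\,\big|\,\Pi_z\big]
\le\|\Gamma\|_F^{2q}\prod_{i=0}^{q-1}\frac{1+2i}{k+2i}\cdot\frac{q+2i}{d-k+2i}
\le\|\Gamma\|_F^{2q}\Big(\frac{2q}m\cdot\frac{3q}{d-k}\Big)^q.
\]
Here we used $\frac{1+2i}{k+2i}\le\frac{2q-1}{k+2q-2}\le\frac{2q}m$. Since $\|\nabla h\|_F=\sqrt2\|\Gamma\|_F$ and $\sqrt{12}<4$, integrating over $z$ and applying Jensen's inequality proves \eqref{eq:grad}.

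\begin{center}\textbf{3. The Lower Bound.}\end{center}
Let $f=\dist(\cdot,\Z_1)$. By Lemma \ref{lem:hit}, for every $R$ there is a point $z_0$ with $f(\Pi_{z_0})=0$. Taking $h=f$ and $\theta=\pi$ in \eqref{eq:morrey} and \eqref{eq:grad} gives $\E f\le44\sqrt\pi\,\omega_1\le78\,\omega_1$.

Next fix $x>0$, and put $h=(1-f/x)_+$ and $\mu=\Pp(f<x)>0$. Then $\E h\le\mu$ and $\E\|\nabla h\|_F^{2q}\le\mu x^{-2q}$. Since $g_R(z_0)=1$ and $g_R\ge0$, inequality \eqref{eq:morrey} gives
$1\le(\pi/\theta)^q\|g_R\|_{L^1}+11\sqrt\theta\,\|\nabla g_R\|_{L^{2q}}$ for every $R$. Taking expectations,
\[
1\le(\pi/\theta)^q\mu+44\sqrt\theta\,\mu^{1/2q}\,\omega_1/x .
\]
If $\mu\le1/2$, choose $\theta=\pi(2\mu)^{1/q}$. The first term equals $1/2$, so $1\le88\sqrt{2\pi}\,\mu^{1/q}\omega_1/x$. We conclude that
\begin{equation}\label{eq:waist}
\Pp\big(\dist(\Pi,\Z_1)\le x\big)\ge\min\big\{1/2,\ (x/(221\,\omega_1))^q\big\}.
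\end{equation}
Part (a) follows from \eqref{eq:red}.

\begin{center}\textbf{4. The Upper Bound.}\end{center}
Put $a=\sqrt2\,t/\Delta$. By Lemma \ref{lem:small} and Fubini's theorem, some frame $E$ has $\Pp_{X\sim\D}(\tau_1(X)\le2a)\le(Ct/(\Delta\omega_1))^q$. If $\tau_1(X)>2a$, then $\tau_1(X')\ge a$ for all $X'\in\X$ within distance $t$, and so $\ell(F_{E,a},X')=0$ by \eqref{eq:count}. A sufficiently accurate Transformer from Lemma \ref{lem:sketch} has loss below $\epsilon$ at all these inputs. This proves (b).\qed

\subsection{Proof of Theorem \ref{thm:many}}
The test family now has dimension $r(p+r)$. Moments of that order are too large when the gradient is dominated by a few singular values, and the previous argument would lose a factor of up to $\sqrt r$. We therefore use a descent lemma that ignores the large singular values of the gradient. Write $r'=p+r$, $\nu=r'/\sqrt{m(d-k)}\ge1/d$, and
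\[
\mathcal B=\{T\in\R^{r'\times r}:\|T\|_2\le1\}.
\]

\begin{lemma}[Descent through Ranks]\label{lem:descent}
Let $\varphi$ be $C^1$ on $\R^{r'\times r}$, and let $A>0$. Suppose that $s_j(\nabla\varphi(T))\le A/\sqrt j$ whenever $T\in\mathcal B$ has rank $j\ge1$. Then $\varphi(0)\le\min_{\mathcal B}\varphi+3A\sqrt r$.
\end{lemma}
\begin{proof}
Let $T$ minimize $\varphi(T)+3A\sqrt{\|T\|_*}$ over $\mathcal B$. Since $\|\cdot\|_*\le r$ on $\mathcal B$, it suffices to show that $T=0$. Suppose that $T$ has rank $j\ge1$, with thin singular value decomposition $U_1\Sigma U_2^\top$. For a unit vector $w\in\R^j$ and small $\delta>0$, the matrix $U_1(\Sigma-\delta ww^\top)U_2^\top$ lies in $\mathcal B$ and has nuclear norm $\|T\|_*-\delta$. Differentiating at $\delta=0$ gives
\[
-w^\top U_1^\top\nabla\varphi(T)\,U_2w\ge\frac{3A}{2\sqrt{\|T\|_*}}\ge\frac{3A}{2\sqrt j}.
\]
This holds for every unit $w$, so $s_j(\nabla\varphi(T))\ge3A/(2\sqrt j)$. This contradicts the hypothesis.
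\end{proof}

\begin{lemma}[Compression up to Low Rank]\label{lem:compress}
Let $\Gamma$ be a fixed matrix with $n$ columns, and let $U\in\R^{n\times a}$ be a uniform frame. Let $y\ge a$, and let $i\ge0$ be an integer. With probability at least $1-e^{-(i+1)y}$, the matrix $\Gamma U$ is within distance $\|\Gamma\|_F\min\{1,C\sqrt{y/n}\}$ of a matrix of rank at most $i$.
\end{lemma}
\begin{proof}
Let $\Gamma'$ be $\Gamma$ with its top $i$ singular values set to zero. Then $\|\Gamma'U\|_F\le\|\Gamma\|_F$, which settles the case $n\le2$. The function $U\mapsto\|\Gamma'U\|_F$ has mean at most $\|\Gamma\|_F\sqrt{a/n}$ and Lipschitz constant at most $\|\Gamma'\|_2\le\|\Gamma\|_F/\sqrt{i+1}$. It depends only on $UU^\top$, so $U$ may be taken from a uniform element of $SO(n)$. Apply (F2).
\end{proof}

\begin{center}\textbf{1. The Random Family.}\end{center}
Regard $f=\dist(\cdot,\Z_r)$ as a function on the Euclidean space of symmetric $d\times d$ matrices. Let $\tilde f$ be its convolution with an isotropic Gaussian of standard deviation $d^{-2}$ in each coordinate. Then $|\tilde f-f|\le1/d$ and $\|\nabla\tilde f\|_F\le1$, and $\nabla\tilde f$ is $d^2$-Lipschitz.

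Fix $E_0,E_1$ as in Lemma \ref{lem:hit}. Identify $E_1$ with $\R^r\oplus\R^{r'}$ and call the first summand $S_0$. On $E_1$ define
\[
\Omega(T)=\begin{bmatrix}0&-T^\top\\T&0\end{bmatrix},\qquad J=(I-\Omega(T))^{-1},\qquad O(T)=2J-I,
\]
and extend $O(T)$ by the identity on $E_1^\perp$. Here $\|J\|_2\le1$, and $O(T)$ is the Cayley transform of $\Omega(T)$. It rotates each right singular vector of $T$ towards the corresponding left one by the angle $2\arctan s_i(T)$. Principal angles lie in $[0,\pi/2]$, so every $r$-dimensional subspace of $E_1$ equals $O(T)S_0$ for some $T\in\mathcal B$.

For $R$ uniform on $O(d)$, put
\[
\Pi(T)=R\,O(T)\,P_{E_0\oplus S_0}\,O(T)^\top R^\top,\qquad\varphi(T)=\tilde f(\Pi(T)).
\]
Lemma \ref{lem:hit} gives $\min_{\mathcal B}\varphi\le1/d$ for every $R$. Since $dJ=J\,d\Omega\,J$, the first two derivatives of $T\mapsto\Pi(T)$ are bounded by a universal constant. Hence $\nabla\varphi$ is $Cd^2$-Lipschitz.

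\begin{center}\textbf{2. The Gradient at a Fixed Point.}\end{center}
Fix $T$. Let $U\in\R^{d\times r}$ and $V\in\R^{d\times r'}$ be the images under $RO(T)$ of the standard bases of the two summands of $E_1$. Put
\[
\Gamma=(I-\Pi(T))\,\nabla\tilde f(\Pi(T))\,\Pi(T),\qquad M=V^\top\Gamma U .
\]
Let the subscript $21$ denote the lower left $r'\times r$ block. We have $d\varphi=2\langle M,(O^\top dO)_{21}\rangle$ and $O^\top dO=2J^\top d\Omega\,J$. Therefore
\begin{equation}\label{eq:gradphi}
\nabla\varphi(T)=4\big(J\,\Omega(M)\,J^\top\big)_{21}.
\end{equation}
As a linear function of $M$, the right side at most doubles the rank, and it multiplies the Frobenius norm by at most $8$.

The matrix $RO(T)$ is uniform on $O(d)$. So, given $\Pi(T)$, the matrix $\Gamma$ is fixed with $\|\Gamma\|_F\le1$, while $U$ and $V$ are independent uniform frames in the range and the kernel of $\Pi(T)$.

Fix $1\le j\le r$, and put $i=\lfloor j/8\rfloor$ and $y=160\,r'\log d$. Apply Lemma \ref{lem:compress} to $\Gamma$ and $U$. Then, given $U$, apply it to the transpose of the remainder and $V$. With probability at least $1-2d^{-20jr'}$, the distance from $M$ to the matrices of rank at most $2i$ is at most
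\[
\min\{1,C\sqrt{y/k}\}\cdot C\sqrt{y/(d-k)}\le C\nu\log d .
\]
The last step uses $m\le k+y$. By \eqref{eq:gradphi}, $\nabla\varphi(T)$ is then within $C\nu\log d$ of a matrix of rank at most $4i\le j/2$. The Eckart--Young theorem gives
\begin{equation}\label{eq:sj}
s_j(\nabla\varphi(T))\le\frac{C\nu\log d}{\sqrt j}.
\end{equation}

\begin{center}\textbf{3. A Union Bound for Each Rank.}\end{center}
Lemma \ref{lem:descent} needs \eqref{eq:sj} only at matrices of rank $j$. Each such $T\in\mathcal B$ is a product of an $r'\times j$ and a $j\times r$ matrix of operator norm at most one. By the volume bound, these matrices are covered to within $d^{-4}$ in operator norm by a net of size at most $(5d^4)^{2jr'}\le d^{14jr'}$.

Since $\sum_{j\ge1}2d^{-6jr'}\le d^{-2}$, with probability at least $1-d^{-2}$ inequality \eqref{eq:sj} holds on the $j$-th net for every $j$. Passing to the nearest net point changes $\nabla\varphi$ by at most $Cd^2\cdot\sqrt d\,d^{-4}\le C\nu/\sqrt j$. On this event, Lemma \ref{lem:descent} applies with $A=C\nu\log d$, and so
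\begin{equation}\label{eq:waistr}
\dist(\Pi(0),\Z_r)\le2/d+3A\sqrt r\le C\omega_r\log d .
\end{equation}
The projector $\Pi(0)$ is uniform, so (a) follows from \eqref{eq:red}.

\begin{center}\textbf{4. The Matching Example.}\end{center}
Apply Lemma \ref{lem:small} with $j=\lceil r/2\rceil$. With probability at least $0.9$ we have $\tau_j(X)\ge c\nu$, and hence $(\sum_{i\le r}\tau_i(X)^2)^{1/2}\ge2c_0\omega_r$ for a universal $c_0>0$. By the Lipschitz property of $(\tau_i)_i$, every $X'\in\X$ within distance $c_0\Delta\omega_r/\sqrt2$ of $X$ has $\tau_r(X')\ge c_0\nu\ge c_0\omega_1$. Since $a\le1$,
\[
s_{k-r+1}\big(\Pi_{X'}F_{E,a}(X')\big)\ge\tau_r(X')\ge c_0\omega_1 .
\]
This singular value stays positive if $F_{E,a}(X')$ is changed by at most $c_0\omega_1/2$. This proves (b).\qed

\subsection{Proof of Theorem \ref{thm:loss}}
\paragraph{Lower bounds.}
The map $\Phi(\Pi)=F(X(\Pi))$ is $\Lambda\Delta$-Lipschitz. Suppose that $\Pi$ is within distance $x=\sqrt r/(2\Lambda\Delta)$ of some $\Pi'\in\Z_r$. Choose an $r$-dimensional $K\subset\range\Pi'$ with $P_K\Phi(\Pi')=0$. Then
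\[
\tr\big(P_K(\Pi-\Phi(\Pi)\Phi(\Pi)^\top)\big)
=r-\|(\Pi'-\Pi)P_K\|_F^2-\|P_K\Phi(\Pi)\|_F^2
\ge r-(1+\Lambda^2\Delta^2)x^2\ge\frac r2 .
\]
By Cauchy--Schwarz, $\ell(F,X(\Pi))\ge r/4$.

For $r=1$ we have $x/\omega_1=\xi/(2q)$, and \eqref{eq:waist} gives the first lower bound.

For the second, let $r=\min\{r_*,\lfloor c_1\xi/\log d\rfloor\}$, with $c_1$ a small universal constant. If $\xi\ge q\log d/c_1$, then $r\ge1$ and $p+r\le2c_1\xi/\log d$. The right side of \eqref{eq:waistr} equals
\[
\frac{C\sqrt r\,(p+r)\log d}{\xi\Lambda\Delta},
\]
which is at most $x$ when $c_1$ is small enough. So the loss is at least $r/4$ with probability at least $3/4$.

\paragraph{Upper bounds.}
Take $a=\sqrt2/(\Lambda\Delta)\le1$, so that $F_{E,a}$ is $\Lambda$-Lipschitz. By \eqref{eq:count} and Lemma \ref{lem:small}, there is a universal $C_0$ such that, for every $X\in\X$,
\[
\E_E\,\ell(F_{E,a},X)\le\sum_{n=q}^{p+r_*}\min\{1,(C_0\xi/n)^n\}.
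\]
The sum has $r_*$ terms. At most $2C_0\xi$ of them have $n\le2C_0\xi$, and each other term is at most $C_0\xi\,2^{1-n}$. So the sum is at most $\min\{r_*,4C_0\xi\}$. If $C_0\xi\le q/2$, comparison with a geometric series bounds it by $2(C_0\xi/q)^q$. For any $\D$, Fubini's theorem gives a fixed frame $E$ whose risk is at most the sum.\qed

\subsection{Proof of Corollary \ref{cor:erm}}
On the ball $\|H\|_F\le b\sqrt N$, the $j$-th head is $3\|V_j\|_2B^2b^2$-Lipschitz, as one sees by changing its three occurrences of $H$ one at a time. A layer is therefore Lipschitz on this ball with constant $(1+3B^3b^2)(1+B^2)\le9B^6b^2$, and it fixes $0$.

Define $b_0=b$ and $b_{l+1}=9B^6b_l^3$. After $l$ layers the state lies in the ball of radius $b_l\sqrt N$, and $3B^3b_l=(3B^3b)^{3^l}$. The Lipschitz constants of the layers multiply to at most $b_L/b$. Including the output matrices, the model is Lipschitz on $\X$ with constant $B^2b_L/b\le(3B^3b)^{3^L}$. Apply Theorem \ref{thm:loss}.\qed

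\subsection{Proof of Theorem \ref{thm:vec}}
Write $\delta_j=|s_i-s_j|$. All sums run over $j\ne i$. Projecting the output onto the unit ball increases neither the error nor the Lipschitz constant.

\paragraph{Lower bound.}
Assume $\|F\|_2\le1$. Regard $g=\langle F(X),v_i\rangle$ as a function of $(V,U)$. Let $h$ be $g$ clipped to $[-1/2,1/2]$, and put $\mu=\Pp(|g|<1/2)$. The error is at least $1-|g|$, so its expectation is at least $\mu/2$.

Let $\partial_j$ be the derivative along the flow that rotates columns $i$ and $j$ of both $V$ and $U$. This flow preserves the measure. After angle $\pi$ it restores $X$ and reverses $v_i$, so it turns $h$ into $-h$. Hence
\[
\E|\partial_jh|\ge\frac2\pi\E|h|\ge\frac{1-\mu}\pi .
\]
The velocities $\partial_jX=\pm\delta_j(v_iu_j^\top+v_ju_i^\top)$ are mutually orthogonal, and $\partial_jv_i=\pm v_j$. Therefore, almost everywhere,
\[
\Big(\sum_j\delta_j^{-2}(\partial_jg)^2\Big)^{1/2}\le\sqrt2\Lambda+\max_j\delta_j^{-1}\le\sqrt2\Lambda+\kappa .
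\]
Also $\partial_jh=\mathbf 1\{|g|<1/2\}\,\partial_jg$ almost everywhere. By Jensen's inequality,
\[
\frac{\kappa(1-\mu)}\pi\le\E\Big(\sum_j\delta_j^{-2}(\partial_jh)^2\Big)^{1/2}\le(\sqrt2\Lambda+\kappa)\,\mu .
\]
Thus $\mu\ge c\min\{1,\kappa/\Lambda\}$.

\paragraph{Upper bound.}
If $\Lambda<4\kappa$, take $F=0$. Otherwise put $t=2/\Lambda$, draw $\gamma\sim\mathcal N(0,I_d)$, and let $K(X)^2=\sum_j\delta_j^{-2}\langle\gamma,v_j\rangle^2$. Call a matrix $X$ with spectrum $S$ \emph{good} if $|\langle\gamma,v_i\rangle|>2tK(X)$. For good $X$, let $F(X)$ be the one of $\pm v_i$ that has positive inner product with $\gamma$.

We show that $F$ is $\Lambda$-Lipschitz on good matrices. Let $X,X'$ be good and $x=\|X-X'\|_F$. If $x\ge t$, then $\|F(X)-F(X')\|_2\le2\le\Lambda x$. Suppose $x<t$. Put $v=F(X)$, and let $v'$ be the corresponding singular vector of $X'$, signed so that $\langle v,v'\rangle\ge0$. With $Y=(XX^\top)^{1/2}$ and $Y'=(X'X'^\top)^{1/2}$, we have $(Y-s_iI)v'=(Y-Y')v'$. So (F3) gives
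\[
\sum_j\delta_j^2\langle v',v_j\rangle^2\le2x^2 .
\]
The vector $w=v'-\langle v,v'\rangle v$ therefore satisfies $\|w\|_2\le\sqrt2\kappa x\le1/\sqrt2$ and $|\langle\gamma,w\rangle|\le\sqrt2\,xK(X)$. It follows that
\[
\langle\gamma,v'\rangle\ge\langle\gamma,v\rangle/\sqrt2-\sqrt2\,tK(X)>0 .
\]
Hence $F(X')=v'$, and $\|v-v'\|_2\le\sqrt2\|w\|_2\le2\kappa x\le\Lambda x$.

Extend $F$ by Kirszbraun's theorem and project onto the unit ball. For fixed $X$, the standard normal variable $\langle\gamma,v_i\rangle$ is independent of $K(X)$, and $\E K(X)\le\kappa$. So $X$ fails to be good with probability at most $2t\kappa$. The error is zero on good matrices and at most $2$ elsewhere. Some fixed $\gamma$ therefore gives expected error at most $8\kappa/\Lambda$.\qed

\begin{thebibliography}{99}\small
\bibitem{ahk} A. Akopyan, A. Hubard and R. Karasev. Lower and upper bounds for the waists of different spaces. arXiv:1612.06926.
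\bibitem{ak} A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
\bibitem{ay} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.
\bibitem{bai} Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians. \emph{NeurIPS}, 2023.
\bibitem{brouder} C. Brouder, G. Panati, M. Calandra, C. Mourougane and N. Marzari. Exponential localization of Wannier functions in insulators. \emph{Phys. Rev. Lett.} 98, 2007.
\bibitem{chen} Z. Chen, R. Wu and G. Fang. Transformers as unsupervised learning algorithms: a study on Gaussian mixtures. arXiv:2505.11918.
\bibitem{dg} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.
\bibitem{dym} N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
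\bibitem{gromov} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem{he} Y. He, Y. Cao, H.-Y. Chen, D. Wu, J. Fan and H. Liu. Learning spectral methods by Transformers. arXiv:2501.01312.
\bibitem{he2} Y. He, H.-Y. Chen, Y. Cao, J. Fan and H. Liu. Transformers versus the EM algorithm in multi-class clustering. arXiv:2502.06007.
\bibitem{hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{leshno} M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{mahlou} S. Mahloujifar, D. I. Diochnos and M. Mahmoody. The curse of concentration in robust learning. \emph{AAAI}, 2019.
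\bibitem{maulen} R. Maulen-Soto and C. Boyer. Attention-based PCA. arXiv:2605.18315.
\bibitem{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{porteous} I. R. Porteous. Simple singularities of maps. \emph{Lecture Notes in Math.} 192, 1971.
\bibitem{rv} M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 2009.
\bibitem{sst} A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{szarek} S. J. Szarek. Condition numbers of random matrices. \emph{J. Complexity} 7, 1991.
\bibitem{wu} L. Wu, C. Zhang and Y. Cao. Looped Transformers with layer normalization provably learn the power method. arXiv:2606.00605.
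\bibitem{zhou} Y. Zhou, C. Barnes, J. Lu, J. Yang and H. Li. On the continuity of rotation representations in neural networks. \emph{CVPR}, 2019.
\end{thebibliography}
\end{document}
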